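# Coalitions as Imprecise Forecasters: The Limits of Elicitation without Expected Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

Strictly proper contracts make each forecaster truthful, but a group of forecasters may still profit by misreporting together. Neyman and Roughgarden showed how to exclude riskless profits of this kind. They asked whether one can also exclude *expected arbitrage*, a joint misreport that every participant expects to raise the group's total reward. We answer this question negatively for continuous contracts. A continuously differentiable solution exists if and only if there are at most three forecasters, and no continuous solution exists for 21 or more. The proofs treat a coalition as one imprecise forecaster and, following Singh, Chau and Muandet, analyse the aggregation rule that resolves its indecision. We also show that a full-support lottery over tailored scoring rules gives a discontinuous contract that works for any given number of forecasters, outside a set of beliefs of arbitrarily small probability.

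## 1 Introduction

Proper scoring rules are the standard way to pay for probabilistic forecasts (Brier, 1950; Savage, 1971). A decision-maker (DM) who consults several forecasters usually wants to know how much they disagree, and collusion can hide this. Under the quadratic score, forecasters who disagree earn more in total, in every outcome, if they all report their average belief (French, 1985).

Chun and Shachter (2011) asked whether such arbitrage can be prevented by letting each payment depend on all reports. Neyman and Roughgarden (2022) showed that it can. Under their contracts, however, a coalition may still have a risky misreport that all its members regard as profitable. They asked whether any strictly proper contract rules this out (their Question 5.2). Edwards (2024) proposed two randomized mechanisms and left the deterministic question open. As Section 6 explains, those mechanisms do not meet the original definition.

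Our approach comes from a different problem. Singh, Chau and Muandet (2025) study a forecaster whose belief is a set of distributions. Such a forecaster ranks reports only partially. They complete the ranking with an aggregation rule from social choice theory, and they obtain strict incentives by randomizing over rules that are merely proper. We observe that a coalition is a forecaster of this kind. A continuous contract without expected arbitrage implicitly gives an aggregation rule to every coalition. Because payments add up, the rules of overlapping coalitions constrain one another, and we show that these constraints cannot all be met.

**Our contributions.** For any finite outcome space with at least two elements:

- We show that a continuously differentiable, strictly proper contract without expected arbitrage exists exactly when there are at most three forecasters (Theorem 4.3).
- We show that no continuous one exists for 21 or more forecasters (Theorem 4.4). Neither impossibility result assumes anonymity, budget balance or a lower bound on incentives.
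- We construct a discontinuous strictly proper rule that excludes expected arbitrage on a set of beliefs of probability above $1-\varepsilon$, or on any prescribed finite set (Theorem 5.1).

We do not decide whether a discontinuous contract can work at all beliefs.

Section 2 gives the definitions and Section 3 derives the aggregation rules. Section 4 contains the impossibility results and Section 5 the randomized construction. Sections 6 and 7 discuss earlier work and the remaining cases. Proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal O$ be a finite set of at least two outcomes, and let $\Delta(\mathcal O)$ be its probability simplex. There are $m$ risk-neutral forecasters. A *coalition* is a nonempty set of them.

### 2.1 Contract Functions

A *contract* pays forecaster $i$ a real amount $\Pi_i(p,o)$ when the reports are $p=(p_1,\dots,p_m)$ and the outcome is $o$. We write $\Pi_C=\sum_{i\in C}\Pi_i$. A contract is continuous, or $C^1$, if every $\Pi_i(\cdot,o)$ is so on the relative interior of $\Delta(\mathcal O)^m$.

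**Definition 2.1.** A contract is *strictly proper* if, for all $i$, $p$ and $q_i\ne p_i$,
$$\mathbb E_{o\sim p_i}\Pi_i(p,o)>\mathbb E_{o\sim p_i}\Pi_i((q_i,p_{-i}),o).$$

### 2.2 Credal Sets and Expected Arbitrage

**Definition 2.2** (Neyman and Roughgarden, 2022)**.** A coalition $C$ has *expected arbitrage* at $p$ if some profile $q$ that agrees with $p$ outside $C$ satisfies
$$\mathbb E_{o\sim p_i}\Pi_C(q,o)\ge \mathbb E_{o\sim p_i}\Pi_C(p,o)\qquad\text{for all }i\in C,$$
with at least one strict inequality.

We call a contract *collusion-proof* if it is strictly proper and no coalition has expected arbitrage at any profile.

The inequalities in Definition 2.2 extend to the credal set $\operatorname{co}\{p_i:i\in C\}$, so they express the dominance order of an imprecise forecaster. Singh et al. show that a nonconstant score cannot make a truthful imprecise report dominate every alternative. Here the truthful report only has to be undominated, so their impossibility theorem does not apply.

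## 3 A Decision Framework for Coalitions

### 3.1 Beliefs on a Segment

Fix distinct interior distributions $P_0,P_1$. Identify $t\in I=(0,1)$ with $(1-t)P_0+tP_1$, and restrict beliefs and reports to $I$. This preserves collusion-proofness, as does freezing the reports of some forecasters.

For $p\in I^m$, let $U_i(p)$ be the affine function whose value $U_i(p)(t)$ is the expectation of $i$'s payment under belief $t$. Put $U_C=\sum_{i\in C}U_i$. For an affine function $f$, write $\operatorname{sl}f$ for its slope and $\|f\|=|f(0)|+|\operatorname{sl}f|$.

When reports change from $p$ to $q$, we write $J_C=U_C(q)-U_C(p)$. Juxtaposed subscripts denote unions. For distinct $j,k\notin D$,
$$J_{Djk}=J_{Dj}+J_{Dk}-J_D. \tag{1}$$
If only $k$ moves, from $x$ to $x'\neq x$, strict properness says
$$J_k(x)<0<J_k(x'). \tag{2}$$
Thus $J_k$ vanishes between $x$ and $x'$, and $\operatorname{sl}U_k$ is strictly increasing in $p_k$.

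### 3.2 Aggregated Beliefs

Let $p^{C\to t}$ be the profile $p$ with every report in $C$ replaced by $t$.

**Definition 3.1.** The *regret* of $C$ under belief $t$ is
$$r_C(p;t)=U_C(p^{C\to t})(t)-U_C(p)(t).$$
Let $Z_C(p)=\{t\in I:r_C(p;t)=0\}$. The set of *aggregated beliefs* of $C$ is
$$M_C(p)=Z_C(p)\cap\Big[\min_{i\in C}p_i,\ \max_{i\in C}p_i\Big].$$

**Lemma 3.2.** Let the contract be continuous and collusion-proof. Fix $C$ and the reports outside $C$, and put $F(t)=U_C(p^{C\to t})(t)$.

1. The function $F$ is convex and $C^1$, and $U_C(p)\le F$ for all reports of $C$. Hence $r_C(p;\cdot)$ is nonnegative and convex.
2. The set $M_C(p)$ is nonempty. For every $\pi\in Z_C(p)$, the function $U_C(p)$ is the tangent to $F$ at $\pi$.
3. If $C$ moves from $p$ to $q$, then $J_C(\pi)\le0\le J_C(\pi')$ for all $\pi\in Z_C(p)$ and $\pi'\in Z_C(q)$. In particular, $J_C$ vanishes somewhere between $\pi$ and $\pi'$.

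Moreover, $M_C$ has closed graph as all reports vary.

A truthful coalition therefore acts like one precise forecaster whose belief lies in its credal set. The correspondence $M_C$ is the aggregation rule that the contract assigns to it.

## 4 Collusion-Proof Contracts

### 4.1 Dictatorships and Smooth Contracts

The simplest aggregation rule follows one member. With three forecasters, every pair can be given such a dictator.

**Proposition 4.1.** Let $s$ be a real-valued strictly proper scoring rule and let $m\in\{2,3\}$. With indices taken modulo $m$, the contract $\Pi_i(p,o)=s(p_i,o)-s(p_{i+1},o)$ is collusion-proof.

For smooth contracts, dictators are unavoidable at a consensus. For $k\in C$, define the *influence* of $k$ on $C$ by
$$\gamma_{k,C}(t)=\frac{\partial\,\operatorname{sl}U_C}{\partial p_k}(t,\dots,t).$$

**Lemma 4.2.** A $C^1$ collusion-proof contract with $m\ge2$ has the following properties.

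1. All influences are nonnegative.
2. At every $t$, every pair has a member whose influence on that pair is zero.
3. For each $k$, we have $\gamma_{k,\{k\}}>0$ on a dense open subset of $I$.

By (1), a forecaster with $\gamma_{k,\{k\}}(t)>0$ can lack influence in at most one pair. Among four forecasters there are six pairs, which is too many.

**Theorem 4.3.** A $C^1$ collusion-proof contract exists if and only if $m\le3$.

### 4.2 Linear Aggregation and Continuous Contracts

Without derivatives the influences are undefined, and a different argument is needed.

**Theorem 4.4.** No continuous contract is collusion-proof when $m\ge21$.

The proof considers one forecaster $i$ reporting $x$ and a group $T$ reporting $y>x$. If the coalitions $\{i\}\cup S$, for $S\subseteq T$, averaged their beliefs with common weights, their aggregates would satisfy
$$\frac1{y-\pi_{iS}}=w_0+\sum_{j\in S}w_j\qquad(\varnothing\ne S\subseteq T). \tag{3}$$
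We show that (3) is forced on an open set of $(x,y)$, once a bounded number of exceptional forecasters is discarded. It then follows that $i$'s report has no effect on the payments to $T$. A member of $T$ can therefore profitably collude with $i$.

Both impossibility proofs use only misreports that every member *strictly* prefers, and they work on arbitrarily short segments of beliefs. They also cover mechanisms with a hidden random draw, provided the payments averaged over that draw have the stated regularity.

## 5 Randomized Tailored Scores

We now use the second ingredient of Singh et al., a full-support lottery over tailored scoring rules. In decision problem $n$, the DM may accept the gamble
$$g_n(o)=\mathbf 1[o=o_n]-u_n.$$
Given a forecast $q$, she accepts when $q(o_n)>u_n$ and passes the proceeds to the forecaster. Each such rule is proper but not strictly proper. Drawing $n$ with probability $\theta_n$ gives the average score
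$$s_\theta(q,o)=\sum_{n\ge1}\theta_n\,\mathbf 1[q(o_n)>u_n]\,g_n(o), \tag{4}$$
which can also be paid deterministically. Full support makes the rule strict. Rapidly decreasing weights stop a coalition from trading one gamble against another.

**Theorem 5.1.** Fix $m$, $\varepsilon>0$ and a Borel probability measure $\mu$ on $\Delta(\mathcal O)$. There are a rule (4) and a closed set $K$ with $\mu(K)>1-\varepsilon$ such that the contract $\Pi_i(p,o)=s_\theta(p_i,o)$ has the following properties.

1. It is bounded and strictly proper on all of $\Delta(\mathcal O)$.
2. No coalition whose beliefs lie in $K$ has expected arbitrage. Misreports and outsiders' reports are unrestricted.

The set $K$ can be made to contain any given finite set $D$: take $\mu$ uniform on $D$ and $\varepsilon<1/|D|$. Hence no impossibility proof can rest on finitely many beliefs alone.

## 6 Related Work

Neyman and Roughgarden (2022) is the closest work. They exclude riskless arbitrage for every $m$, give the two-forecaster case of the contract in Proposition 4.1, and show that their own contracts admit expected arbitrage when $m>2$. Chun and Shachter (2011) find arbitrage in several families of contracts built from regular scoring rules. These negative results concern particular families, whereas ours cover all $C^1$ or all continuous contracts.

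Edwards (2024) pays each forecaster her quadratic score minus that of a neighbour in a random ring or pairing. Proposition 4.1 uses his ring with a fixed order. His claim for general $m$ does not hold under Definition 2.2. Averaged over the draw, his payment is
$$s(p_i,o)-\frac1{m-1}\sum_{k\ne i}s(p_k,o).$$
A pair then receives $\frac{m-2}{m-1}$ times the sum of its scores, plus terms it cannot affect. For $m\ge3$, a disagreeing pair gains by reporting its average. Announcing the draw does not help when $m\ge4$, since two forecasters who are not neighbours can do the same.

Freeman et al. (2020) give arbitrage-free mechanisms that lie between weak and strict properness, and these are the nearest precursor of Section 5. Tailored scores and mixtures of threshold decisions are classical (Savage, 1971; Schervish, 1989; Johnstone et al., 2011).

The link between Pareto conditions and linear aggregation goes back to Harsanyi (1955). Baucells and Shapley (2008) obtain weights common to all coalitions from an extended Pareto axiom. Equation (3) is similar in spirit, but we derive it from incentives. Continuity is also the hypothesis of the impossibility theorem of Seidenfeld et al. (2012) for imprecise scores.

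## 7 Discussion

Polynomial contracts can remove riskless arbitrage for any number of forecasters. No continuous contract can do the same for expected arbitrage. The reason is that one contract must resolve the indecision of every coalition, and the resulting aggregation rules are incompatible with strict individual incentives.

Two cases remain open on the full simplex: continuous contracts that are not $C^1$ for $4\le m\le20$, and discontinuous contracts for $m\ge4$. We have not optimized the number 21. The weights in Theorem 5.1 decay very quickly, and it would be useful to know how strong the incentives can be on a given grid of beliefs.

# Appendix

## A Supporting Lemmas

The first lemma uses Lemma 3.2, which is proved independently in Appendix B. All boxes are nonempty.

**Lemma A.1.** Let the contract be continuous and collusion-proof, and let $\varepsilon>0$. Every open box in $I^m$ contains an open box $O$ with the following property. If $p,q\in O$ agree outside a coalition $C$ and $\pi\in M_C(p)$, then $|J_C(\pi)|\le\varepsilon\|J_C\|$.

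*Proof.* By Lemma 3.2(3), it suffices to arrange that, for each $C$, one of the following holds on $O$:

- (a) all the sets $Z_C(p)$ lie in one interval of length $\varepsilon$;
- (b) $U_C$ does not depend on the reports of $C$.

Both properties pass to smaller boxes, so we can treat one coalition at a time. Each $Z_C(p)$ is a nonempty interval.

Suppose some $Z_C(p)$ has length below $\varepsilon$. Enclose it in an interval $(u,v)$ of length $\varepsilon$ and take $\pi\in Z_C(p)$. If $v\in I$, then $r_C(q;v)>r_C(q;\pi)\ge0$ for all $q$ near $p$. By convexity, $Z_C(q)$ then lies below $v$. The same argument applies at $u$, and an endpoint outside $I$ needs no argument. This gives (a) near $p$.

Otherwise every $Z_C(p)$ has length at least $\varepsilon$. Fix the outside reports. Distinct tangents to $F$ touch it on disjoint intervals, so $U_C$ takes finitely many values on this slice of the box. The slice is connected, so continuity gives (b). ∎

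The second lemma is a standard monotonicity criterion.

**Lemma A.2.** Let $h$ be continuous on an open interval. Suppose that for all $x$ outside a countable set $N$ there are $x_n\downarrow x$ with $h(x_n)>h(x)$. Then $h$ is nondecreasing.

*Proof.* Suppose $u<v$ and $h(u)>h(v)$. Choose $c\in(h(v),h(u))\setminus h(N)$, and let $x$ be the last point of $[u,v]$ with $h(x)=c$. Then $x\notin N$ and $h<c$ on $(x,v]$, a contradiction. ∎

## B Proof of Results in Section 3

**Proof of Lemma 3.2.** If $U_C(p)(t)>F(t)$, a coalition whose members all believe $t$ has expected arbitrage. Hence $U_C(p)\le F$. So $F$ is a maximum of affine functions and is convex. The slope of $U_C(p^{C\to t})$ is a subgradient of $F$ at $t$ and is continuous in $t$. Therefore $F$ is $C^1$, with tangent $U_C(p^{C\to t})$ at $t$.

Let $\pi$ minimize $r=r_C(p;\cdot)$ over $[\min_Cp_i,\max_Cp_i]$. For every $t$ in that interval,
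$$U_C(p^{C\to\pi})(t)-U_C(p)(t)=r(\pi)+r'(\pi)(t-\pi)\ge r(\pi).$$
If $r(\pi)>0$, every member strictly prefers the joint report $\pi$. Hence $\pi\in M_C(p)$.

An affine minorant of $F$ that touches it is the tangent there, which completes (2). Part (3) holds because $U_C(p)$ and $U_C(q)$ lie below $F$ and touch it at $\pi$ and $\pi'$. The graph of $M_C$ is closed because $r_C$ is jointly continuous. ∎

## C Proof of Results in Section 4

### C.1 Proof of Proposition 4.1

The subtracted term does not depend on $p_i$. So the contract is strictly proper, and singletons have no expected arbitrage. The grand coalition always receives zero.

When $m=3$, each pair has the form $\{i,i+1\}$ and receives $s(p_i,o)-s(p_{i+2},o)$. If $i$ misreports, this total strictly falls in $i$'s expectation. Otherwise it is unchanged. ∎

### C.2 Proof of Lemma 4.2

Let disjoint coalitions $A$ and $B$ report $x$ and $y$ respectively, with any other reports fixed. Put
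$$P(x,y)=U_A,\qquad Q(x,y)=U_B,\qquad W=P+Q.$$
Let $F$ be the function of Lemma 3.2 for $A\cup B$, and let $\pi=\pi(x,y)$ be an aggregated belief of $A\cup B$. Subscripts $x,y$ denote partial derivatives, which are again affine functions.

By Lemma 3.2, the reports of $A$, $B$ and $A\cup B$ are optimal under the beliefs $x$, $y$ and $\pi$ respectively. Hence
$$P_x(x,y)(x)=0,\qquad Q_y(x,y)(y)=0,\qquad W_x(x,y)(\pi)=W_y(x,y)(\pi)=0. \tag{5}$$
The second identity gives
$$Q(x,y)(y)-Q(x,y_0)(y_0)=\int_{y_0}^y\operatorname{sl}Q(x,s)\,ds.$$
Differentiate in $x$ and then set $y_0=x$. Since $\pi(x,x)=x$, (5) gives $Q_x(x,x)(x)=0$. Together with the symmetric argument, this yields
$$Q_x(x,y)(y)=\int_x^y\operatorname{sl}Q_x(x,s)\,ds,\qquad P_y(x,y)(x)=\int_y^x\operatorname{sl}P_y(s,y)\,ds. \tag{6}$$
Put $\alpha(t)=\operatorname{sl}W_x(t,t)$ and $\beta(t)=\operatorname{sl}W_y(t,t)$. Since $F'(t)=\operatorname{sl}W(t,t)$, we have $F''=\alpha+\beta$.

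**Part 1.** We have $\operatorname{sl}W(x,y)=F'(\pi)$ with $\pi$ between $x$ and $y$. As $F'$ is nondecreasing, $\alpha,\beta\ge0$. Apply this with $A=\{k\}$, $B=C\setminus\{k\}$ and the outsiders at $t$. For $C=\{k\}$, use (2).

**Part 2.** Fix $t$ and let $x,y=t+O(h)$. By (5), (6) and continuity of the derivatives,
$$P_x(x,y)(t)=(t-x)\operatorname{sl}P_x(t,t)+o(h),$$
$$Q_x(x,y)(t)=(t-x)\operatorname{sl}Q_x(t,t)+o(h).$$
Thus $W_x(x,y)(t)=\alpha\cdot(t-x)+o(h)$, and likewise $W_y(x,y)(t)=\beta\cdot(t-y)+o(h)$, where $\alpha,\beta$ are evaluated at $t$. Integrating, the change $J=W(x,y)-W(t,t)$ satisfies
$$J(t)=-\tfrac12\alpha\cdot(x-t)^2-\tfrac12\beta\cdot(y-t)^2+o(h^2).$$
Take $x=t+h\beta$ and $y=t-h\alpha$. Then $\operatorname{sl}J=o(h)$, and $J$ has a zero within $O(h)$ of $t$ by Lemma 3.2(3). So $J(t)=o(h^2)$, which gives $\alpha\beta(\alpha+\beta)=0$. Hence $\alpha\beta=0$. Apply this with $A,B$ singletons and the outsiders at $t$.

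**Part 3.** Let $A=\{k\}$ and let $B$ contain everyone else. Then $\gamma_{k,\{k\}}(t)=\operatorname{sl}P_x(t,t)$ is continuous and nonnegative. Suppose it vanishes on an open interval. That interval contains an open interval $L$ such that one of the following holds:

- (a) $\operatorname{sl}W_y\ge0$ on $L^2$;
- (b) $\operatorname{sl}W_x\ge0$ on $L^2$, and $\beta=0$ on $L$.

Indeed, if $\beta>0$ somewhere, (a) holds nearby. If $\beta\equiv0$ and $\alpha>0$ somewhere, (b) holds nearby. If both vanish identically, then $F$ is affine and $W$ is constant on the square, so (a) holds.

Below, $y<x$ are points of $L$.

*Case (a).* Fix $y$ and put $\phi(x)=P_y(x,y)(x)$. By (6), $\phi(y)=0$ and $\phi'(x)=\operatorname{sl}P_y(x,y)$. By (5),
$$\phi(x)-(x-y)\phi'(x)=P_y(x,y)(y)=(y-\pi)\operatorname{sl}W_y(x,y)\le0.$$
So $\phi(x)/(x-y)$ is nondecreasing in $x$, and
$$P_y(x,y)(x)\ge(x-y)\operatorname{sl}P_y(y,y)=\frac{d}{dy}\big[P(y,y)(x)\big].$$
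The equality holds because $P_x(y,y)$ is the zero function and $P_y(y,y)$ vanishes at $y$. Hence $P(x,y)(x)-P(y,y)(x)$ is nondecreasing in $y$. It is zero at $y=x$, so it is nonpositive for $y<x$. This contradicts strict properness for $k$.

*Case (b).* Fix $x$ and put $\psi(y)=Q_x(x,y)(y)$. As before,
$$\psi(y)+(x-y)\psi'(y)=Q_x(x,y)(x)=(x-\pi)\operatorname{sl}W_x(x,y)\ge0.$$
So $\psi(y)/(x-y)$ is nondecreasing in $y$. Its limit as $y\uparrow x$ is $-\operatorname{sl}Q_x(x,x)=-\alpha(x)=-F''(x)$. Thus $Q_x(x,y)(y)\le-(x-y)F''(x)$. Integrating in $x$,
$$Q(x,y)(y)-Q(y,y)(y)\le-\int_y^x(s-y)F''(s)\,ds\le-\int_y^\pi(s-y)F''(s)\,ds.$$
The last expression equals $W(x,y)(y)-W(y,y)(y)$, because $W(x,y)$ is the tangent to $F$ at $\pi$. Therefore $P(x,y)(y)\ge P(y,y)(y)$, again contradicting strict properness. ∎

### C.3 Proof of Theorem 4.3

For $m=1$ use the quadratic score, and for $m\in\{2,3\}$ use it in Proposition 4.1.

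Let $m\ge4$ and select four forecasters. By Lemma 4.2(3), there is a $t$ at which $\gamma_{k,\{k\}}>0$ for all four. Each of their six pairs has a member with zero influence. So some $k$ has zero influence in two pairs, $\{k,j\}$ and $\{k,l\}$. By (1),
$$\gamma_{k,\{k,j,l\}}(t)=-\gamma_{k,\{k\}}(t)<0,$$
which contradicts Lemma 4.2(1). ∎

### C.4 Proof of Theorem 4.4

Suppose a continuous collusion-proof contract exists. By freezing reports, assume $m=21$.

**Step 1: Discarding exceptional forecasters.**

Fix $a<b$ in $I$. Let $p^0$ be a profile in which a set $A_0$ of five forecasters reports $a$ and the remaining set $B_0$ of sixteen reports $b$. For $t\in\{a,b\}$, call $C$ *$t$-tight* if $r_C(p^0;t)=0$.

*Claim 1. If a coalition $D\subseteq A_0$ is not $b$-tight, then some member of $B_0$ belongs to every $S\subseteq B_0$ for which $D\cup S$ is $b$-tight.*

Let $J$ be the change when $D$ moves to $b$. For every $S\subseteq B_0$,
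$$0\le r_{D\cup S}(p^0;b)=J_D(b)+\sum_{k\in S}J_k(b),\qquad J_D(b)>0.$$
If any $D\cup S$ is $b$-tight, some $k\in B_0$ has $J_k(b)<0$. Every such $S$ contains this $k$, since otherwise adding $k$ would make the regret negative. This proves the claim.

By (2), no singleton in $A_0$ is $b$-tight and no singleton in $B_0$ is $a$-tight. The symmetric form of Claim 1 therefore shows that each $k\in B_0$ has at most one $i\in A_0$ for which $\{i,k\}$ is $a$-tight.

*Claim 2. The $b$-tight pairs inside $A_0$ are disjoint.*

Suppose $\{i,i'\}$ and $\{i,i''\}$ are distinct $b$-tight pairs. Each has zero regret at $a$ and at $b$, and hence throughout $[a,b]$. Move $i$ to $b$. The new aggregated beliefs of these pairs lie in $[a,b]$, so $J_{ii'}=J_{ii''}=0$ by Lemma 3.2(2). By (1) and (2), $J_{ii'i''}(a)=-J_i(a)>0$. This is expected arbitrage at $p^0$, which proves the claim.

By Claim 2, there is a three-element set $A\subseteq A_0$ containing no $b$-tight pair. Apply Claim 1 to its six subsets of size one or two, discarding one member of $B_0$ for each. We obtain a ten-element set $B\subseteq B_0$ such that $D\cup S$ is not $b$-tight for any of these subsets $D$ and any $S\subseteq B$.

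Call $(i,k)\in A\times B$ *contested* if $\{i,k\}$ is not $a$-tight. Each $k\in B$ is in at least two contested pairs.

For small $\eta>0$, let $\Sigma$ be the set of profiles in which:

- each $i\in A$ reports some $p_i\in(a-\eta,a+\eta)$;
- all of $B$ reports a common $y\in(b-\eta,b+\eta)$;
- everyone else reports as in $p^0$.

We regard $\Sigma$ as an open box in $\mathbb R^4$. Regrets are jointly continuous, and aggregated beliefs lie between the coalition's extreme reports. So we can choose $\eta<(b-a)/4$ such that, throughout $\Sigma$,
$$M_{D\cup S}(p)\subseteq(0,b-2\eta)\qquad(D\subseteq A,\ |D|\in\{1,2\},\ S\subseteq B), \tag{7}$$
$$M_{ik}(p)\subseteq(a+2\eta,1)\qquad((i,k)\text{ contested}). \tag{8}$$

**Step 2: Three overlapping coalitions rarely share an aggregate.**

For contested $(i,j)$ and $k\in B\setminus\{j\}$, let
$$E_{ijk}=\{p\in\Sigma:M_{ij}(p)\cap M_{ik}(p)\cap M_{ijk}(p)\ne\varnothing\}.$$
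This set is closed in $\Sigma$. We show that its interior is empty.

Otherwise it contains a nondegenerate compact segment along which only $x=p_i$ varies. Choose a common aggregate $\pi(x)$ at each point of the segment. Let $\Gamma(x)$ be the sum of the slopes of $U_{ij}$, $U_{ik}$ and $U_{ijk}$. It is bounded by continuity. By Lemma 3.2(2), each of the three slopes is a nondecreasing function of $\pi(x)$.

Consider a move from $x$ to $x'$ with $\pi(x)\le\pi(x')$. For each of the three coalitions, Lemma 3.2(3) gives
$$|J_C(\pi(x))|\le(\pi(x')-\pi(x))\operatorname{sl}J_C.$$
By (1), $J_i=J_{ij}+J_{ik}-J_{ijk}$. By (2) and (8), $J_i$ vanishes at distance at least $\eta$ from $\pi(x)$. Hence
$$\eta\,|\operatorname{sl}J_i|\le(\pi(x')-\pi(x))\,(\Gamma(x')-\Gamma(x)). \tag{9}$$

Partition $[0,1]$ into $n$ intervals of equal length, and group the points $x$ by the interval containing $\pi(x)$. Since $\Gamma$ is monotone in $\pi$, its oscillations on the groups sum to at most $\sup\Gamma-\inf\Gamma$. By (9), the range of $\operatorname{sl}U_i$ is covered by intervals of total length at most
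$$\frac{\sup\Gamma-\inf\Gamma}{n\eta}.$$
So this range has measure zero. But $\operatorname{sl}U_i$ is continuous and strictly increasing in $x$, a contradiction.

Consequently some open box $\Sigma'\subseteq\Sigma$ avoids all the sets $E_{ijk}$.

**Step 3: Aggregation must be linear.**

Let $i\in A$, and let $T\subseteq B$ consist of four forecasters $k$ with $(i,k)$ contested. Call $p\in\Sigma$ *$(i,T)$-linear* if (3) holds for some $\pi_{iS}\in M_{iS}(p)$ and some real numbers $w_0,(w_j)_{j\in T}$. We show that every $p\in\Sigma$ is $(i,T)$-linear for some such $(i,T)$.

For each $n$, Lemma A.1 with $\varepsilon=1/n$ gives an open box $O_n\subseteq I^m$ lying within distance $1/n$ of $p$. Choose $p^n\in O_n$ and $\pi_C^n\in M_C(p^n)$ for every $C$. For each $k\in B$, raise $k$'s report slightly from $p^n$ inside $O_n$, and call the resulting changes $J^{k,n}$. Then
$$|J^{k,n}_C(\pi^n_C)|\le\|J_C^{k,n}\|/n\qquad(k\in C). \tag{10}$$
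Pass to a subsequence along which each $\pi_C^n$ converges to some $\pi_C\in M_C(p)$, and each ratio $\|J_{ik}^{k,n}\|/\|J_k^{k,n}\|$ converges in $[0,\infty]$. Say that $i\in A$ *insures* $k$ if this ratio tends to zero.

At most one member of $A$ insures a given $k$. Suppose $i$ and $i'$ both do. Then (1) and (10) give
$$J_k^{k,n}(\pi^n_{ii'k})=o(\|J_k^{k,n}\|).$$
By (2), $J_k^{k,n}$ is a positive multiple of $t-z_n$, where $z_n\to y$. Hence $\pi_{ii'k}=y$, contradicting (7).

So for each $k\in B$ there is an $i\in A$ such that $(i,k)$ is contested and $i$ does not insure $k$. Since $|B|=10$ and $|A|=3$, one $i$ serves for four values of $k$. Let $T$ be the set of these four.

Fix $k\in T$. Divide the five functions $J_l^{k,n}$, $l\in\{i\}\cup T$, by the largest of their norms. Along a subsequence they converge to functions $H_l$ that are not all zero. Every coalition inside $B$ has $\pi_C=y$. Applying (10) to $\{k\}$ and to the pairs $\{j,k\}$ therefore gives $H_j(y)=0$ for all $j\in T$. Write
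$$H_j(t)=\kappa_j(t-y)\quad(j\in T),\qquad H_i(t)=\kappa_i(t-y)+\lambda.$$
Applying (10) to $\{i\}\cup S$ gives
$$\lambda=(y-\pi_{iS})\Big(\kappa_i+\sum_{j\in S}\kappa_j\Big)\qquad(k\in S\subseteq T). \tag{11}$$
Here $y-\pi_{iS}>\eta$ by (7). If $\lambda=0$, then (11) forces $\kappa_j=0$ for $j\in T\setminus\{k\}$ and $\kappa_i=-\kappa_k\ne0$. This would mean that $i$ insures $k$. So $\lambda\ne0$.

Put $g(S)=1/(y-\pi_{iS})$ and fix $j\in T$. For each $k\in T\setminus\{j\}$, equation (11) shows that $g(S\cup\{j\})-g(S)$ takes one value on all $S\subseteq T\setminus\{j\}$ containing $k$. Any two nonempty sets can be compared through their union. So this difference has a single value $w_j$ on all nonempty $S\subseteq T\setminus\{j\}$. Thus
$$g(S)=g(T)-\sum_{j\in T\setminus S}w_j,$$
which is (3).

The set of $(i,T)$-linear profiles is closed in $\Sigma$, because the $M_C$ have closed graphs and $y-\pi_{iS}>\eta$. Finitely many such sets cover $\Sigma'$, so one of them contains an open box in $\Sigma'$. Fix that $(i,T)$ and freeze the other two reports in $A$.

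We obtain an open rectangle $X\times Y$ of values $(x,y)$, where $x=p_i$, on which every profile is $(i,T)$-linear. At each point, at least three of the four $w_j$ are nonzero. Indeed, $w_j=w_k=0$ would give $\pi_{ij}=\pi_{ik}=\pi_{ijk}$, which Step 2 excludes.

**Step 4: The expected payments to $T$ do not depend on $x$.**

For $j\in T$, put $G_j(x,y)=U_j(x,y)(y)$. Fix $y\in Y$ and let $\tau(x)=\operatorname{sl}U_i(x,y)$.

Give each $x\in X$ a label with one entry for each nonempty $S\subseteq T$. The entry is the symbol $*$ if $Z_{iS}(x,y)$ is a single point, and the function $U_{iS}(x,y)$ otherwise. The function $F$ for $\{i\}\cup S$ does not depend on $x$, and it has at most countably many maximal intervals of affinity. So there are countably many labels.

A subset of $\mathbb R$ has only countably many points that are isolated from the right. Hence, for all but countably many $x$, there are points $x_n>x$ with $x_n\downarrow x$ and the same label as $x$.

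Fix such an $x$, with aggregates and weights satisfying (3). Let $J^n$ be the changes from $x$ to $x_n$. As in Step 3, normalize over $\{i\}\cup T$ and pass to a nonzero limit $(H_l)$. By (2), $H_i(x)=0$.

We claim that $H_{iS}(\pi_{iS})=0$ for every nonempty $S\subseteq T$. If the entry for $S$ is not $*$, then $J^n_{iS}=0$ for all $n$. If it is $*$, the aggregated beliefs at $x_n$ converge to $\pi_{iS}$ by the closed graph property, and Lemma 3.2(3) gives the claim.

Put $v_l=H_l(y)$ and $\sigma_l=\operatorname{sl}H_l$. By (3), the claim reads
$$\sigma_i+\sum_{j\in S}\sigma_j=\Big(w_0+\sum_{j\in S}w_j\Big)\Big(v_i+\sum_{j\in S}v_j\Big). \tag{12}$$
For distinct $j,k,l\in T$, add the equations for $S=\{l\}$ and $S=\{j,k,l\}$, and subtract those for $\{j,l\}$ and $\{k,l\}$. This gives
$$w_jv_k+w_kv_j=0.$$
On three indices with nonzero weights, the ratios $v_j/w_j$ have pairwise sums zero, so all three vanish. The same equation then shows that the fourth $v_j$ vanishes.

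If $\sigma_i=0$, then $H_i=0$ because $H_i(x)=0$. Equation (12) would then make every $H_j$ zero, which is impossible. So $\sigma_i\ne0$, and along our subsequence
$$\frac{G_j(x_n,y)-G_j(x,y)}{\tau(x_n)-\tau(x)}\longrightarrow\frac{v_j}{\sigma_i}=0.$$
Since $\tau$ is strictly increasing, Lemma A.2 shows that both functions $\varepsilon\tau\pm G_j(\cdot,y)$ are nondecreasing for every $\varepsilon>0$. Letting $\varepsilon\to0$, we find that $G_j(\cdot,y)$ is constant on $X$.

**Step 5: The contradiction.**

Fix $j\in T$. Move the members of $B$ from $y$ to $y+h$, one at a time. When $k$ moves, $J_k$ has a zero between $y$ and $y+h$. If $k\neq j$, so does $J_{jk}$, by Lemma 3.2(3). Both have slope $o(1)$ as $h\to0$, by continuity. So each move has $J_j(y)=o(h)$. Summing over the ten moves,
$$G_j(x,y+h)-G_j(x,y)=h\operatorname{sl}U_j(x,y+h)+o(h).$$
Thus $\partial_yG_j=\operatorname{sl}U_j$.

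By Step 4, neither the value of $U_j(x,y)$ at $y$ nor its slope depends on $x$. So $U_j(x,y)$ itself does not depend on $x$.

Now raise $i$'s report from $x$ to $x'$ within $X$. Then $J_{ij}=J_i$, which is positive on $[x',1)$ by (2). By (8), it is positive at every $\pi\in M_{ij}(x,y)$. This contradicts Lemma 3.2(3). ∎

## D Proof of Results in Section 5

**Proof of Theorem 5.1.** For each outcome $o$, the law of $p(o)$ under $\mu$ has countably many atoms. So we can choose pairs $(o_n,u_n)\in\mathcal O\times(0,1)$ such that $\mu\{p:p(o_n)=u_n\}=0$ and the thresholds attached to each outcome are dense in $(0,1)$.

Choose $\delta_n\in(0,1)$ with
$$\mu\{p:|p(o_n)-u_n|<\delta_n\}<\varepsilon2^{-n}.$$
Let $K$ be the complement of the union of these relatively open sets. Then $K$ is closed and $\mu(K)>1-\varepsilon$.

Define positive weights by $\theta_{n+1}=\theta_n\delta_n/(4m)$, normalized to sum to one. Successive ratios are below $1/2$, so
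$$m\sum_{l>n}\theta_l\le 2m\theta_{n+1}=\tfrac12\theta_n\delta_n. \tag{13}$$

**Part 1.** Clearly $|s_\theta|\le1$. Under belief $p$, the report $p$ maximizes the expectation of every term of (4). If $q\ne p$, some $u_n$ lies strictly between $p(o_n)$ and $q(o_n)$. The report $q$ loses $\theta_n|p(o_n)-u_n|>0$ on that term.

**Part 2.** A misreport changes the coalition's total by $\sum_n\theta_nd_ng_n$. Here the integer $d_n\in[-m,m]$ is the change in the number of members whose forecasts accept gamble $n$. If every $d_n$ is zero, nobody expects a gain. Otherwise let $n$ be the first index with $d_n\ne0$.

- If $d_n>0$, some member $i$ rejects gamble $n$ when truthful. Since $p_i\in K$, we have $\mathbb E_{p_i}g_n\le-\delta_n$.
- If $d_n<0$, some member $i$ accepts it when truthful, and $\mathbb E_{p_i}g_n\ge\delta_n$.

In both cases, (13) shows that this member expects the total to change by at most
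$$-\theta_n\delta_n+m\sum_{l>n}\theta_l<0.$$
So the misreport is not expected arbitrage. ∎
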